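# Modified treatment policies that reschedule treatment are identified under persistent unmeasured confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Longitudinal modified treatment policies that remember past natural values of treatment can express delays in care. Existing theory for these policies assumes no unmeasured confounding. We allow an unmeasured, time-invariant confounder that multiplies the odds of treatment by an arbitrary subject-specific factor and may also affect the covariates and the outcome. Treatment may affect later covariates. We show that, outside degenerate cases, the effect of a policy on an end-of-study outcome is identified exactly when the policy *reschedules* treatment, changing when natural doses are given but not their total. The treatment mechanism is nonparametric. It is recovered as the fixed point of a regression operator, provided that it eventually depends on the history only through a recurrent state. For count exposures, two time points suffice. For binary exposures no bounded follow-up suffices, but follow-up to the end of one run of treatment does. Any policy can be turned into a rescheduling policy after the outcome has been measured. Consequently, for binary exposures, all static, dynamic and modified regimes are identified if records continue until the first treatment switch after the outcome. For exposures with finitely many levels, we construct an estimator that is $\sqrt n$-consistent and asymptotically normal when its nuisance estimators converge faster than $n^{-1/4}$.

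## 1 Introduction

A modified treatment policy assigns treatment as a function of the treatment that a subject was about to receive (Díaz and van der Laan, 2012; Haneuse and Rotnitzky, 2013; Young et al., 2014; Díaz et al., 2023). In the general formulation of Richardson and Robins (2013), the policy may also remember earlier natural values. Díaz, Williams, Morzywołek and Rudolph (2026) showed that this memory is needed to define the effect of delaying treatment, and developed efficient estimators for such generalized policies (G-LMTPs). Their identification result assumes strong sequential randomization. That assumption generally fails when treatment is influenced by a lasting, unrecorded trait, such as a patient's frailty or a prescriber's habits.

Repeated treatment decisions carry information about such a trait, but this information is hard to use when treatment also affects later confounders (Sobel, 2012; Imai and Kim, 2019). Arkhangelsky and Imbens (2022) condition on a sufficient statistic for the trait and exclude this feedback. Blackwell and Yamauchi (2021), whose work is closest to ours, allow feedback and fit a parametric propensity score with one intercept per subject. Their theory requires the number of time points to grow in proportion to the sample size. With a fixed number of time points, Bonhomme et al. (2023) show that even the coefficient of a fixed-effects logistic model is generally not identified under feedback. Proximal methods (Ying et al., 2023) require proxies that satisfy completeness conditions.

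We show that G-LMTPs resolve this difficulty when the trait acts multiplicatively on the odds of treatment. Withholding a dose contributes one power of the unknown factor to the inverse probability weight, and giving the dose later contributes the reciprocal. The two cancel whatever happens to the covariates in between. We prove that policies that conserve the total dose are identified (Theorem 1), and that for an unrestricted end-of-study outcome no others are (Theorem 2). Since the balance of doses can be settled after the outcome is measured, a short extension of follow-up identifies the effect of every regime (Corollary 1). We then derive a von Mises expansion and an estimator that supports $\sqrt n$ inference (Theorems 3 and 4). No model is placed on the outcome or on the distribution of the confounder.

Several ingredients have precedents. The cancellation is related to the one behind conditional logistic regression (Chamberlain, 1980). Our moment equation uses the identity of Robbins (1956) and the inverse sampling of Haldane (1945). It is a counterpart of moment conditions for count and multi-spell duration models with feedback (Chamberlain, 1992; Wooldridge, 1997; Bonhomme et al., 2025). Identification through a positive eigenfunction is used in asset pricing (Hansen and Scheinkman, 2009; Christensen, 2017; Escanciano et al., 2021).

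## 2 Notation and definition of causal effects

We observe $n$ independent copies of $Z=(L_1,A_1,\ldots,L_\tau,A_\tau,Y)\sim P$. The covariates $L_t$ take values in standard Borel spaces, and $Y\in[0,1]$. The dose $A_t$ is an integer between $0$ and $M$, where $M=1$ gives a binary exposure and $M=\infty$ a count. Overbars denote histories, and $H_t=(\bar A_{t-1},\bar L_t)$. The end of follow-up $\tau$ is an almost surely finite stopping time, meaning that the event $\{\tau=t\}$ is determined by $(A_t,H_t)$. A constant $\tau$ is a special case. The letters $c$ and $C$ denote positive constants that may change from line to line.

The data are generated by the structural equations
$$L_t=f_{L_t}(A_{t-1},H_{t-1},U,\varepsilon_{L,t}),\qquad A_t=f_{A_t}(H_t,U,\varepsilon_{A,t}),\qquad Y=f_Y(A_\tau,H_\tau,U,\varepsilon_Y),$$
where $U$ is unmeasured and of arbitrary dimension. We write $g_t(a\mid h_t,u)$ for the probability that $f_{A_t}(h_t,u,\varepsilon_{A,t})=a$.

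### 2.1 Rescheduling policies

A G-LMTP is a sequence of known functions $d_t(\bar s_t,h_t)$. Under the policy, the history at time $t$ is $H_t^d$, the natural value of treatment is $S_t=f_{A_t}(H_t^d,U,\varepsilon_{A,t})$, and the assigned value is $A_t^d=d_t(\bar S_t,H_t^d)$. Static and dynamic regimes are the policies that ignore $\bar s_t$.

Applying the stopping rule to the intervened history gives $\tau^d$. When this time is finite, we obtain a record $Z^d$ with outcome $Y^d$. The parameter of interest is $\theta=E(Y^d)$. Define the *backlog*
$$B_t=\sum_{k\le t}(S_k-A_k^d).$$

**Definition 1.** A G-LMTP is a *rescheduling policy* if $\tau^d<\infty$ and $B_{\tau^d}=0$ almost surely.

The conserved total is that of the natural values arising *under the policy*. If a delay makes a patient sicker and prompts more prescriptions, those are given too.

### 2.2 Delay interventions and completion

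Fix an integer $\sigma\ge1$ and define
$$T_t=\min\{k>t:A_k<M\},\qquad T_t'=\min\{k>t:A_k>0\}.$$
For a binary exposure these are the first untreated and first treated times after $t$. For a count, $T_t=t+1$.

The *completion* of a policy defined at times $1,\ldots,\sigma$ clears the backlog as quickly as possible, by assigning
$$A_t^d=\min\{M,\max(0,S_t+B_{t-1})\},\qquad t>\sigma.\tag{1}$$
For example, the completion of a policy that withholds a treatment delays that treatment until the first opportunity after $\sigma$.

## 3 Identification of causal effects

**Assumption 1 (Sequential randomization given $U$).** The variable $U$ and all the errors $\varepsilon$ are mutually independent.

**Assumption 2 (Persistent confounding on the odds scale).** All $g_t$ are positive. There are known summaries $X_t=x_t(H_t)$, an unknown $V=v(U)\in(0,\infty)$, and an unknown function $r$ such that, at every history and for every dose $a\ge1$,
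$$\frac{g_t(a\mid H_t,U)}{g_t(a-1\mid H_t,U)}=\frac{V}{r(a,X_t)}.\tag{2}$$
The function $\log\{r(a,x)/r_0(a)\}$ is bounded for a known positive sequence $r_0$, with $r_0=1$ if $M<\infty$.

For binary exposures, (2) is the logistic model for hidden bias of Rosenbaum (1987), with a bias that is constant over time and has no bound on its size. Poisson exposures with mean $V\ell(X_t)$ and bounded $\log\ell$ satisfy the assumption with $r_0(a)=a$.

One may take $X_t=(t,H_t)$ for $t<\sigma$. The treatment mechanism at those times may then depend on time and on the entire history. Only from time $\sigma$ onward will it need to depend on a recurring state.

**Assumption 3 (Follow-up).** $\tau\ge T_\sigma$.

Call a pair $(a,x)$ with $a\ge1$ a *state*. Functions of the state are set to zero at $a=0$ and $a=M+1$. Let $I$ be uniform on $\{1,\ldots,\sigma\}$ and independent of everything else. Let $\mu$ be the law of $(A_I,X_I)$ restricted to states, and write $\mu(h)=\int h\,d\mu$. Relations between functions of the state are understood $\mu$-almost everywhere. Define
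$$R_t(h)=\sum_{k=t+1}^{T_t}h(A_k,X_k),\qquad (Kh)(a,x)=\frac{E\{1(A_I=a-1)R_I(h)\mid X_I=x\}}{P(A_I=a\mid X_I=x)}.\tag{3}$$
By Assumption 3, the operator $K$ depends only on $P$. So does the next assumption.

**Assumption 4 (Recurrence).** (i) For every $t$, the law of $X_t$ on $\{\tau\ge t\}$ is absolutely continuous with respect to that of $X_I$. (ii) There are an integer $m\ge1$, a constant $c>0$ and a probability measure $\nu$ on states such that $K^m(r_0h)\ge c\,r_0\,\nu(h)$ for all $h\ge0$.

With finitely many states, (ii) says that some power of the matrix $K$ has a strictly positive column. Section S6 gives sufficient conditions for continuous covariates. Some restriction of this kind is needed: if $X_t=(t,H_t)$ at all times, the data are always compatible with $V=1$.

For a sequence of natural values $\bar s=(s_1,\ldots,s_\tau)$, define
$$D(\bar s)=\prod_{t\le\tau}1\{A_t=d_t(\bar s_t,H_t)\},\qquad \Delta_{t,b}=1(A_t\ge b)-1(s_t\ge b).$$
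Thus $\Delta_{t,b}$ is $1$ if the $b$th unit of dose is added at time $t$, and $-1$ if it is removed. Let
$$\omega(\bar s;r)=D(\bar s)\prod_{t\le\tau}\prod_{b\ge1}r(b,X_t)^{\Delta_{t,b}},\qquad W(r)=\sum_{\bar s\in\mathcal C}\omega(\bar s;r),\tag{4}$$
where $\mathcal C$ is the finite set of sequences with $\sum_t s_t=\sum_tA_t$.

**Theorem 1 (Identification of rescheduling policies).** *Under Assumptions 1–4, the limit $r^*=\lim_{j\to\infty}K^jr_0$ exists and is a positive constant multiple of $r$. Write $W=W(r^*)$. For every rescheduling policy,*
$$\theta=E(WY).\tag{5}$$
*Every structural model that satisfies Assumptions 1 and 2 and generates $P$ gives this same value. For any other policy with $\tau^d<\infty$ almost surely, $E(W)=\Pr(B_{\tau^d}=0)$ and*
$$E(WY)\le\theta\le E(WY)+1-E(W).$$

All proofs are in the Supplementary Materials. The argument has two parts. If $U$ were observed, the weights of Díaz et al. (2026) would contain the product of the ratios $g_t(s_t\mid H_t,U)/g_t(A_t\mid H_t,U)$. Each ratio compares two doses at the same history, so the normalizing constants cancel even under feedback. What remains of $U$ is $V$ raised to the final backlog, which is zero.

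Second, $R_t(r)$ is unbiased for the subject's own $V$, however the covariates evolve. This gives $Kr=r$, an equation that determines $r$ up to scale. The scale cancels from (4).

**Corollary 1 (Identification of arbitrary regimes).** *Let $\tau=\max(T_\sigma,T_\sigma')$ and let Assumptions 1, 2 and 4 hold. The completion of every policy on times $1,\ldots,\sigma$ is a rescheduling policy. If $Y$ is a function of $H_{\sigma+1}$, the mean outcome under the original policy is given by (5), with $W$ computed for its completion.*

*Moreover, $E(\tau)\le\sigma+C\,E(V+V^{-1})$. For policies with $B_\sigma\ge0$, the same conclusions hold with $\tau=T_\sigma$.*

**Example 1 (Delay with two time points).** Let $A_t$ be Poisson with mean $V\ell(X_t)$, and take $\sigma=1$ and $\tau=2$. Postponing all first-period doses gives $A_1^d=0$ and $A_2^d=S_1+S_2$. By the binomial theorem,
$$\theta=E\left[1(A_1=0)\{1+\ell(X_1)/\ell(X_2)\}^{A_2}\,Y\right].$$

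**Example 2 (Withholding the first indicated treatment).** This is the policy in the application of Díaz et al. (2026), where $M=1$ and $\sigma=12$. Writing $r(x)=r(1,x)$, the weight for its completion is
$$W=1(\bar A_\sigma=0)+\left\{\sum_{t=1}^{\sigma}\frac{1(\bar A_t=0)}{r(X_t)}\right\}\sum_{k=\sigma+1}^{T_\sigma-1}r(X_k).$$
The only additional data required are treatments and covariates up to the first untreated month after month 12.

## 4 Optimality theory

We first show that the class of policies in Theorem 1 cannot be enlarged. Define the weight that would be used if $U$ were known,
$$w=\sum_{\bar s}D(\bar s)\prod_{t\le\tau}\frac{g_t(s_t\mid H_t,U)}{g_t(A_t\mid H_t,U)}.$$

**Theorem 2 (Only rescheduling policies are identified).** *Suppose that Assumption 1 holds, all $g_t$ are positive, and $\tau^d<\infty$ almost surely. Let $Y$ be binary with $c\le\Pr(Y=1\mid U,A_\tau,H_\tau)\le1-c$.*

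*(a) By changing only the outcome equation, and without changing $P$, one can move $\theta$ to any point of an interval of length $c\,E|w-E(w\mid A_\tau,H_\tau)|$.*

*(b) Suppose also that Assumptions 2–4 hold and that, almost surely, the law of $V$ given $(A_\tau,H_\tau)$ is not concentrated on two points. Then $\theta$ is identified if and only if $d$ is a rescheduling policy.*

The condition on $V$ holds, for example, if $V$ has no atoms and the covariates are discrete. Theorem 2 concerns outcomes that may depend on every recorded treatment. Corollary 1 uses the additional knowledge that treatments after time $\sigma$ cannot affect $Y$.

Part (a) also explains the form of (2). Take $M=\sigma=1$ and $\tau=T_1$, and delay the first treatment. On the event $\bar A_3=(0,1,0)$ we have $w=1+o_1/o_2$, where $o_t$ is the odds of treatment given $(H_t,U)$. Identification of even this simple delay therefore requires that $U$ cancel from the odds ratio on that event.

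For bounded exposures, a random length of follow-up is also necessary.

**Proposition 1.** *Suppose that Assumption 1 holds, all $g_t$ are positive, $M<\infty$, and the stopping rule is bounded. Then every rescheduling policy has $A_t^d=S_t$ for all $t\le\tau^d$, almost surely.*

We now derive an expansion for estimation. From here on, $d$ is a rescheduling policy, and $r$ and $V$ are rescaled so that $r=r^*$. Let $\|\cdot\|_q$ denote the $L_q(\mu)$ norm, with $\|\cdot\|=\|\cdot\|_2$. Define
$$\dot W(h)=\sum_{\bar s\in\mathcal C}\omega(\bar s;r)\sum_{t,b}\Delta_{t,b}\,h(b,X_t),\qquad \lambda(h)=E\sum_{\bar s\in\mathcal C}\omega(\bar s;r)\sum_{t,b}|\Delta_{t,b}|\,h(b,X_t).$$
The measure $\lambda$ records the states at which the policy adds or removes a unit.

**Assumption 5 (Overlap and moments).** We have $M<\infty$, $E(W^2+\tau^2)<\infty$, and $\sum_t|S_t-A_t^d|\le N$ almost surely for a constant $N$. For all $h\ge0$, each of $\lambda(h)$, $\mu(Kh)$ and $\|K^mh\|_\infty$ is at most $C\mu(h)$.

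With finitely many states, the last requirement is automatic. Under Assumption 5 there is a bounded function $\zeta$ such that $E\{Y\dot W(h)\}=\mu(\zeta h)$ for all bounded $h$. Let $\Pi h=K(rh)/r$, let $\Pi^*$ be its adjoint in $L_2(\mu)$, and define
$$\beta=\sum_{j\ge0}\Pi^{*j}\zeta,$$
$$\varphi(Z;r,\beta)=W(r)Y+\frac1\sigma\sum_{t=1}^\sigma\left\{\frac{\beta}{r}(A_t+1,X_t)\,R_t(r)-\beta(A_t,X_t)\right\}.\tag{6}$$

**Theorem 3 (von Mises expansion).** *Under Assumptions 1–5, the series for $\beta$ converges in $L_\infty(\mu)$. Let $\log r'$ and $\beta'$ be bounded, and put $e=r'/r-1$. Then*
$$E\varphi(Z;r',\beta')-\theta=E\big[Y\{W(r')-W-\dot W(e)\}\big]+\mu\left\{\Big(\frac{\beta'}{1+e}-\beta\Big)(\Pi e-e)\right\}.\tag{7}$$
*The absolute value of (7) is at most $C\|r'-r\|(\|r'-r\|+\|\beta'-\beta\|)$, where $C$ depends on $(r',\beta')$ only through their bounds.*

Conservation of dose plays a second role here. It gives $\dot W(1)=0$ and hence $\mu(\zeta)=0$, which is exactly the condition under which $\beta=\zeta+\Pi^*\beta$ has a solution. Both nuisance functions solve integral equations of the second kind, so no ill-posed inverse problem arises.

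## 5 Estimation and statistical inference

We use cross-fitting (Chernozhukov et al., 2018).

**Step 1.** Split the sample into a fixed number of folds of comparable size. Carry out Steps 2 and 3 on the complement of each fold, using $k$ iterations.

**Step 2.** Set $h_0=1$. Given $h_j$, estimate $Kh_j$ by fitting the two regressions in (3), pooled over $t\le\sigma$, and call the result $h_{j+1}$. Set $\hat r=h_k$, truncated to a fixed positive interval.

**Step 3.** Set $b_0=0$. The function $\zeta+\Pi^*b_j$ is the Riesz representer in $L_2(\mu)$ of
$$h\mapsto E\{Y\dot W(h)+(b_j/r)(A_I+1,X_I)R_I(rh)\}.$$
Estimate it with $\hat r$ in place of $r$, for example by Riesz regression (Chernozhukov et al., 2021), and call the result $b_{j+1}$. Set $\hat\beta=b_k$, truncated to a fixed interval.

**Step 4.** Let $\hat\theta$ and $\hat s^2$ be the sample mean and variance of the values $\varphi(Z_i;\hat r,\hat\beta)$. For each $i$, use the estimates fitted outside its fold.

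**Theorem 4 (Asymptotic normality).** *Let Assumptions 1–5 hold. Suppose that in each fold $\log\hat r$ and $\hat\beta$ are bounded by a fixed constant, $\|\hat\beta-\beta\|=o_P(1)$, and*
$$\|\hat r-r\|\,(\|\hat r-r\|+\|\hat\beta-\beta\|)=o_P(n^{-1/2}).$$
*Then, with $s^2=\operatorname{Var}\varphi(Z;r,\beta)<\infty$,*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\{\varphi(Z_i;r,\beta)-\theta\}+o_P(1)\rightsquigarrow N(0,s^2),$$
*and $\hat s^2\to s^2$ in probability.*

If $s>0$, the interval $\hat\theta\pm z_{1-\alpha/2}\hat s/\sqrt n$ therefore has asymptotic coverage $1-\alpha$. The distribution of follow-up time does not change with $n$. The next result shows that errors in Steps 2 and 3 accumulate only additively.

**Proposition 2.** *Let Assumptions 1–5 hold. Suppose that $\|h_{j+1}-Kh_j\|\le\delta$ and $\|b_{j+1}-\zeta-\Pi^*b_j\|\le\delta'$ for all $j<k$. Then, for some $\rho<1$,*
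$$\|h_k-r\|\le C(\rho^k+k\delta),\qquad\|b_k-\beta\|\le C(\rho^k+k\delta').$$

Here $\delta'$ includes the error from substituting $\hat r$. Take $k=\lceil\log^2n\rceil$ and truncation intervals that contain the ranges of $r$ and $\beta$. The conditions of Theorem 4 then hold if $\delta$ and $\delta'$ are $O_P(n^{-1/4-\epsilon})$ for some $\epsilon>0$.

## 6 Numerical illustration

The following example can be computed exactly. Let $M=\sigma=1$, and let $V$ equal $1/3$ or $3$ with equal probability. A symptom $X_1$ is Bernoulli$(1/2)$ and independent of $V$, and $X_{t+1}=1-A_t$. The odds of treatment are $V$ without the symptom and $3V$ with it. The outcome, recorded in $L_2$, is $Y=1(V=3)$. Treatment has no effect, so $\theta=1/2$ under every policy.

The usual g-formula for withholding treatment at time 1 gives $E\{E(Y\mid A_1=0,X_1)\}=5/24$. With rows and columns indexed by $x=0,1$, the observable operator is
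$$K=\begin{pmatrix}4/5&3/5\\53/210&17/70\end{pmatrix}.$$
Its eigenvalues are $1$ and $3/70$, and its fixed points are the multiples of $(1,1/3)$. This recovers the within-subject odds ratio $3$, whereas the observed odds ratio at time 1 is $7/3$. The weight is $W=(1-A_1)\{1+R_1(r)/r(X_1)\}$, and
$$E(WY)=\tfrac12\left\{\tfrac12\cdot\tfrac14(1+3)+\tfrac12\cdot\tfrac1{10}(1+9)\right\}=\tfrac12.$$

## 7 Conclusion

Under persistent confounding on the odds scale, the effect of changing the timing of treatment is identified. The effect of changing its amount is identified when the difference can be made up after the outcome.

These conclusions require a confounder whose influence on the odds is constant over time, and a treatment mechanism that eventually stabilizes. The model is partly testable, since $K$ must have a positive fixed point. It excludes absorbing treatments, as well as death or dropout before $\tau$. The estimator requires a consistent estimate of $r$, and we do not claim that it is efficient. Finding the efficiency bound, choosing the completion with the smallest variance, and allowing terminal events remain open.

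## References

Arkhangelsky, D. and Imbens, G. W. (2022). Doubly robust identification for causal panel data models. *Econometrics Journal* 25.

Blackwell, M. and Yamauchi, S. (2021). Adjusting for unmeasured confounding in marginal structural models with propensity-score fixed effects. arXiv:2105.03478.

Bonhomme, S., Dano, K. and Graham, B. S. (2023). Identification in a binary choice panel data model with a predetermined covariate. arXiv:2301.05733.

Bonhomme, S., Dano, K. and Graham, B. S. (2025). Moment restrictions for nonlinear panel data models with feedback. arXiv:2506.12569.

Chamberlain, G. (1980). Analysis of covariance with qualitative data. *Review of Economic Studies* 47.

Chamberlain, G. (1992). Comment: Sequential moment restrictions in panel data. *Journal of Business & Economic Statistics* 10.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21.

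Chernozhukov, V., Newey, W. K., Quintas-Martinez, V. and Syrgkanis, V. (2021). Automatic debiased machine learning via Riesz regression. arXiv:2104.14737.

Christensen, T. M. (2017). Nonparametric stochastic discount factor decomposition. *Econometrica* 85.

Díaz, I. and van der Laan, M. J. (2012). Population intervention causal effects based on stochastic interventions. *Biometrics* 68.

Díaz, I., Williams, N., Hoffman, K. L. and Schenck, E. J. (2023). Nonparametric causal effects based on longitudinal modified treatment policies. *Journal of the American Statistical Association* 118.

Díaz, I., Williams, N. T., Morzywołek, P. and Rudolph, K. E. (2026). Modified treatment policies that depend on the sequence of natural treatment values. arXiv:2605.24167.

Escanciano, J. C., Hoderlein, S., Lewbel, A., Linton, O. and Srisuma, S. (2021). Nonparametric Euler equation identification and estimation. *Econometric Theory* 37.

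Haldane, J. B. S. (1945). On a method of estimating frequencies. *Biometrika* 33.

Haneuse, S. and Rotnitzky, A. (2013). Estimation of the effect of interventions that modify the received treatment. *Statistics in Medicine* 32.

Hansen, L. P. and Scheinkman, J. A. (2009). Long-term risk: An operator approach. *Econometrica* 77.

Imai, K. and Kim, I. S. (2019). When should we use unit fixed effects regression models for causal inference with longitudinal data? *American Journal of Political Science* 63.

Richardson, T. S. and Robins, J. M. (2013). Single world intervention graphs (SWIGs). Working Paper 128, CSSS, University of Washington.

Robbins, H. (1956). An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium* 1.

Rosenbaum, P. R. (1987). Sensitivity analysis for certain permutation inferences in matched observational studies. *Biometrika* 74.

Sobel, M. E. (2012). Does marriage boost men's wages? Identification of treatment effects in fixed effects regression models for panel data. *Journal of the American Statistical Association* 107.

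Wooldridge, J. M. (1997). Multiplicative panel data models without the strict exogeneity assumption. *Econometric Theory* 13.

Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. J. (2023). Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society B* 85.

Young, J. G., Hernán, M. A. and Robins, J. M. (2014). Identification, estimation and approximation of risk under interventions that depend on the natural value of treatment using observational data. *Epidemiologic Methods* 3.

# Supplementary Materials

## S1 Auxiliary results

The first lemma is the extended g-formula of Richardson and Robins (2013), conditional on $U$. We include a proof because $\tau$ is random.

**Lemma 1.** *Suppose that Assumption 1 holds and all $g_t$ are positive. For every policy and every measurable $F\ge0$,*
$$E\{1(\tau^d<\infty)F(U,\bar S,Z^d)\}=E\sum_{\bar s}D(\bar s)\prod_{t\le\tau}\frac{g_t(s_t\mid H_t,U)}{g_t(A_t\mid H_t,U)}\,F(U,\bar s,Z).$$
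*Under Assumption 2, the coefficient of $F(U,\bar s,Z)$ equals $V^{\sum_t(s_t-A_t)}\omega(\bar s;r)$.*

*Proof.* Let $p_t$ and $p_Y$ be the probability kernels induced by the equations for $L_t$ and $Y$. Fix $k$ and restrict to histories at which the stopping rule stops at time $k$. By independence of the errors, the law of $(\bar S,Z^d)$ given $U=u$ is, on this set,
$$p_Y(dy\mid a_k,h_k,u)\prod_{t\le k}p_t(dl_t\mid a_{t-1},h_{t-1},u)\,g_t(s_t\mid h_t,u)\,1\{a_t=d_t(\bar s_t,h_t)\}.$$
The law of $Z$ given $U=u$ is, on the same set,
$$p_Y(dy\mid a_k,h_k,u)\prod_{t\le k}p_t(dl_t\mid a_{t-1},h_{t-1},u)\,g_t(a_t\mid h_t,u).$$
Take the ratio, sum over $\bar s$ and $k$, and integrate over $u$. For the last claim, repeated use of (2) gives
$$\frac{g_t(s_t\mid H_t,U)}{g_t(A_t\mid H_t,U)}=V^{s_t-A_t}\prod_{b\ge1}r(b,X_t)^{\Delta_{t,b}}.\qquad\square$$

**Lemma 2.** *Under Assumptions 1–3, for every $h\ge0$, the function $\Pi h=K(rh)/r$ satisfies*
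$$(\Pi h)(a,x)=\frac{E\{V1(A_I=a-1)\,h(A_{T_I}+1,X_{T_I})\mid X_I=x\}}{E\{V1(A_I=a-1)\mid X_I=x\}}.\tag{S1}$$
*In particular, $\Pi$ is a Markov operator and $Kr=r$.*

*Proof.* By (2),
$$r(a,X_k)\,g_k(a\mid H_k,U)=V\,g_k(a-1\mid H_k,U).\tag{S2}$$
Multiplying by $h(a,X_k)$ and summing over $a\ge1$ gives
$$E\{(rh)(A_k,X_k)\mid H_k,U\}=V\,E\{1(A_k<M)h(A_k+1,X_k)\mid H_k,U\}.$$

Fix $t\le\sigma$. For $k>t$, the event $\{T_t\ge k\}$ is determined by $H_k$, and $\{T_t\ge k,A_k<M\}=\{T_t=k\}$. Multiply the last display by $1(T_t\ge k)$, take conditional expectations, and sum over $k>t$. Since $T_t\le\tau<\infty$, monotone convergence gives
$$E\{R_t(rh)\mid A_t,H_t,U\}=V\,E\{h(A_{T_t}+1,X_{T_t})\mid A_t,H_t,U\}.$$

The numerator of $K(rh)$ in (3) is therefore the numerator of (S1). By (S2), the denominator of (S1) equals $r(a,x)P(A_I=a\mid X_I=x)$, which is positive and finite. This proves (S1). Taking $h=1$ gives $Kr=r$. $\square$

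By positivity and Assumption 4(i), two functions that agree $\mu$-almost everywhere agree almost surely at all states $(a,X_t)$ with $t\le\tau$. Thus $K$, $\Pi$, $W$ and $\varphi$ are well defined on equivalence classes. The next lemma is Doeblin's classical argument.

**Lemma 3.** *Under Assumptions 1–4 there are $\rho\in(0,1)$ and a linear functional $\pi$, with $\operatorname{ess\,inf}h\le\pi(h)\le\operatorname{ess\,sup}h$, such that*
$$\|\Pi^jh-\pi(h)\|_q\le C\rho^j\|h\|_q,\qquad j\ge0,\tag{S3}$$
*for $q=\infty$. Under Assumption 5, (S3) also holds for $q=1,2$, and $|\pi(h)|\le C\|h\|_1$.*

*Proof.* We have $\Pi^mh=K^m(rh)/r$, and $r/r_0$ is bounded above and away from zero. Assumption 4(ii) therefore gives $\Pi^mh\ge\kappa\nu(h)$ for all $h\ge0$ and some $\kappa\in(0,1)$. Applied to indicators of null sets, this shows that $\nu\ll\mu$.

If $l\le h\le u$, applying the inequality to $h-l$ and $u-h$ gives
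$$l+\kappa\{\nu(h)-l\}\le\Pi^mh\le u-\kappa\{u-\nu(h)\}.$$
The intervals $[\operatorname{ess\,inf}\Pi^jh,\operatorname{ess\,sup}\Pi^jh]$ are nested, and their lengths shrink by the factor $1-\kappa$ every $m$ steps. Their common point defines $\pi(h)$ and proves (S3) for $q=\infty$.

Under Assumption 5, $\|\Pi^mh\|_\infty\le C\|h\|_1$. Setting $\pi(h)=\pi(\Pi^mh)$ extends $\pi$ to $L_1(\mu)$ with the stated bound, and gives (S3) for $q=1,2$ and $j\ge m$. The inequalities $\mu(\Pi|h|)\le C\mu(|h|)$ and $(\Pi h)^2\le\Pi(h^2)$ show that $\Pi$ is bounded on $L_1(\mu)$ and $L_2(\mu)$. This covers $j<m$. $\square$

## S2 Identification (Theorem 1 and Corollary 1)

*Proof of Theorem 1.* By Lemma 3,
$$K^jr_0=r\,\Pi^j(r_0/r)\longrightarrow\pi(r_0/r)\,r,$$
and $\pi(r_0/r)$ is positive and finite. For $\bar s\in\mathcal C$ we have $\sum_{t,b}\Delta_{t,b}=0$. Rescaling $r$ therefore leaves $W(r)$ unchanged, so $W(r^*)=W(r)$.

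Apply Lemma 1 with $F=1(\bar s\in\mathcal C)$ and with $F=Y1(\bar s\in\mathcal C)$. The exponent of $V$ is zero on $\mathcal C$, so
$$E(W)=\Pr(\tau^d<\infty,B_{\tau^d}=0),\qquad E(WY)=E\{Y^d1(\tau^d<\infty,B_{\tau^d}=0)\}.\tag{S4}$$
This proves (5) and, since $0\le Y^d\le1$, the bounds.

Now let another structural model satisfy Assumptions 1 and 2 with a function $r'$, and generate the same $P$. Lemma 2 applied to that model gives $Kr'=r'$. Hence $r'/r$ is a bounded fixed point of $\Pi$, and it is constant by Lemma 3. The two models thus have the same $W$. By (S4), $d$ is a rescheduling policy in the second model too, with the same mean outcome. $\square$

*Proof of Corollary 1.* Let $t>\sigma$. If $B_{t-1}>0$, then (1) gives $B_t=\max(0,B_{t-1}+S_t-M)$. This is at most $B_{t-1}$, is strictly smaller if $S_t<M$, and is zero if $A_t^d<M$.

If $B_{t-1}<0$, then $B_t=\min(0,B_{t-1}+S_t)$. This is at least $B_{t-1}$, is strictly larger if $S_t>0$, and is zero if $A_t^d>0$. A zero backlog stays zero. Hence $B_{\tau^d}=0$ whenever $\tau^d<\infty$. When $B_\sigma\ge0$, only the first case arises, so the rule $\tau=T_\sigma$ is enough.

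By (2), at every history,
$$1-g_t(0\mid h_t,U)\ge\frac{V}{V+r(1,x_t)}\ge\frac1{1+C/V}.$$
Similarly, if $M<\infty$, then $1-g_t(M\mid h_t,U)\ge1/(1+CV)$. On $\{\tau^d=\infty\}$, the conditional Borel–Cantelli lemma implies that both $S_t>0$ and $S_t<M$ occur infinitely often, almost surely. The backlog then reaches zero, assigned and natural values agree from then on, and the stopping rule is met. So $\Pr(\tau^d=\infty)=0$.

The same two inequalities show that, given $U$, the times $T'_\sigma-\sigma$ and $T_\sigma-\sigma$ are dominated by geometric variables with means $1+C/V$ and $1+CV$. This gives the bound on $E(\tau)$.

Finally, a policy and its completion produce the same $H_{\sigma+1}^d$. They have the same outcome when $Y$ is a function of $H_{\sigma+1}$, and Theorem 1 applies. $\square$

## S3 Necessity (Theorem 2 and Proposition 1)

*Proof of Theorem 2.* (a) By Lemma 1, $E(w)=1$ and $\theta=E(wY)$. The weight $w$ is a function of $(U,A_\tau,H_\tau)$ that does not involve the outcome equation. Put
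$$\bar w=E(w\mid A_\tau,H_\tau),\qquad \psi=1(w>\bar w)-\Pr(w>\bar w\mid A_\tau,H_\tau).$$
For $|\epsilon|\le c$, add $\epsilon\psi$ to $\Pr(Y=1\mid U,A_\tau,H_\tau)$. The result lies in $[0,1]$, so it is generated by an outcome equation with an independent uniform error.

Since $E(\psi\mid A_\tau,H_\tau)=0$, the law $P$ is unchanged. The parameter changes by
$$\epsilon E(w\psi)=\epsilon E\{(w-\bar w)1(w>\bar w)\}=\tfrac\epsilon2E|w-\bar w|.$$

(b) Sufficiency is Theorem 1. Suppose that $\theta$ is identified. By (a), $w=\bar w<\infty$ almost surely. By Lemma 1,
$$w=\sum_{j\in\mathbb Z}V^jW_j,$$
where $W_j\ge0$ is the sum of $\omega(\bar s;r)$ over sequences with $\sum_t(s_t-A_t)=j$. Each $W_j$ is a function of $(A_\tau,H_\tau)$.

Consider a history at which $W_j>0$ for some $j\ne0$. The function $x\mapsto\sum_je^{jx}W_j$ is strictly convex on the interval where it is finite, so it takes the value $\bar w$ at most twice. The conditional law of $V$ would then be concentrated on two points. Such histories therefore have probability zero. Lemma 1 now gives $\Pr(B_{\tau^d}=j)=E(V^jW_j)=0$ for every $j\neq0$. $\square$

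*Proof of Proposition 1.* Suppose that, for some $t$, the event $\{t\le\tau^d,B_t>0\}$ has positive probability. Only boundedly many times remain, so with positive probability all remaining natural values equal $M$. The backlog then cannot decrease, and $B_{\tau^d}>0$. This contradicts Definition 1. Natural values equal to zero rule out $B_t<0$ in the same way. Hence $B_t=0$ for all $t\le\tau^d$. $\square$

## S4 The von Mises expansion (Theorem 3)

*Proof.* The map $h\mapsto E\{Y\dot W(h)\}$ is integration against a signed measure whose total variation measure is at most $\lambda\le C\mu$. Its density $\zeta$ is therefore bounded. Since $\dot W(1)=0$, we have $\mu(\zeta)=0$. For $h\in L_2(\mu)$, Lemma 3 gives
$$|\mu(h\,\Pi^{*j}\zeta)|=\big|\mu[\zeta\{\Pi^jh-\pi(h)\}]\big|\le C\rho^j\|h\|_1.$$
Hence
$$\|\Pi^{*j}\zeta\|_\infty\le C\rho^j.\tag{S5}$$
The series for $\beta$ thus converges in $L_\infty(\mu)$, and $\beta-\Pi^*\beta=\zeta$. In particular,
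$$E\{Y\dot W(e)\}=\mu(\zeta e)=-\mu\{\beta(\Pi e-e)\}.\tag{S6}$$

By (3), the second term of (6), evaluated at $(r',\beta')$, has expectation $\mu\{(\beta'/r')Kr'-\beta'\}$. Since $r'=r(1+e)$ and $Kr'=r(1+\Pi e)$, this equals
$$\mu\left\{\frac{\beta'}{1+e}(\Pi e-e)\right\}.$$
Combining this with $\theta=E(WY)$ and (S6) proves (7).

To bound the first term of (7), write
$$\omega(\bar s;r')=\omega(\bar s;r)\prod_{t,b}\{1+e(b,X_t)\}^{\Delta_{t,b}}.$$
By Lemma 1 and Assumption 5, almost surely every $\bar s$ with $\omega(\bar s;r)>0$ has at most $N$ nonzero exponents. Each factor is bounded above and away from zero. Taylor's theorem gives
$$\Big|\prod_{t,b}\{1+e(b,X_t)\}^{\Delta_{t,b}}-1-\sum_{t,b}\Delta_{t,b}e(b,X_t)\Big|\le C\sum_{t,b}|\Delta_{t,b}|\,e(b,X_t)^2.$$
The first term of (7) is therefore at most $C\lambda(e^2)\le C\|e\|^2$ in absolute value.

By the Cauchy–Schwarz inequality and the boundedness of $\Pi$ on $L_2(\mu)$, the second term is at most $C(\|\beta'-\beta\|+\|e\|)\|e\|$. Finally, $\|e\|\le C\|r'-r\|$. $\square$

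## S5 Asymptotic properties (Theorem 4 and Proposition 2)

*Proof of Theorem 4.* For pairs $(r',\beta')$ obeying fixed bounds, $W(r')\le CW$ and $R_t(r')\le C\tau$. Thus $|\varphi(Z;r',\beta')|\le C(W+\tau)$, which is square integrable.

Suppose that a sequence of such pairs converges to $(r,\beta)$ in $L_2(\mu)$. Every subsequence has a further subsequence that converges $\mu$-almost everywhere. Along it, $\varphi$ converges almost surely, by Assumption 4(i) and because $\varphi$ depends continuously on finitely many values of $(r',\beta')$. Dominated convergence then gives convergence in $L_2(P)$. So $(r',\beta')\mapsto\varphi(\cdot\,;r',\beta')$ is continuous at $(r,\beta)$.

Fix a fold, let $P_n$ be its empirical distribution, and put $\hat\varphi=\varphi(\cdot\,;\hat r,\hat\beta)$ and $\varphi_0=\varphi(\cdot\,;r,\beta)$. By continuity, $P(\hat\varphi-\varphi_0)^2=o_P(1)$. Write
$$P_n\hat\varphi-\theta=(P_n-P)\varphi_0+(P_n-P)(\hat\varphi-\varphi_0)+(P\hat\varphi-\theta).$$
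The second term is $o_P(n^{-1/2})$ by Chebyshev's inequality conditional on the training data. The third is $o_P(n^{-1/2})$ by Theorem 3, which also gives $P\varphi_0=\theta$. Averaging over folds proves the expansion, and the central limit theorem gives the limit.

By the conditional Markov inequality, $P_n(\hat\varphi-\varphi_0)^2=o_P(1)$ in each fold. Together with the law of large numbers for $\varphi_0$ and $\varphi_0^2$, this gives $\hat s^2\to s^2$ in probability. $\square$

*Proof of Proposition 2.* By Lemma 3, the $L_2(\mu)$ operator norms of $\Pi^j$, $\Pi^{*j}$ and $K^j$ are bounded uniformly in $j$. Telescoping gives
$$h_k-K^k1=\sum_{j<k}K^{k-1-j}(h_{j+1}-Kh_j),$$
$$b_k-\sum_{j<k}\Pi^{*j}\zeta=\sum_{j<k}\Pi^{*(k-1-j)}(b_{j+1}-\zeta-\Pi^*b_j).$$
The right sides have norms at most $Ck\delta$ and $Ck\delta'$. Lemma 3 and the normalization $r=r^*$ give $\|K^k1-r\|\le C\rho^k$. By (S5), the tail of the series for $\beta$ has norm at most $C\rho^k$. $\square$

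## S6 Sufficient conditions for Assumptions 4 and 5

**Lemma 4.** *Let Assumptions 1 and 2 hold, with $\tau$ as in Corollary 1. Let $X_t=(t,H_t)$ for $t<\sigma$. For $t\ge\sigma$, let $X_t$ take values in a separate space $\mathcal X$ carrying a probability measure $\nu_0$.*

*(a) Suppose that $M<\infty$ and, for every $a<M$,*
$$P(A_\sigma=a,\,A_{\sigma+1}=1,\,X_{\sigma+1}\in\cdot\mid X_\sigma)\ge c\,\nu_0(\cdot).$$
*Then Assumption 4(ii) holds.*

*(b) Suppose that $\log V$ is bounded. Suppose also that, for $t\ge\sigma$, the conditional $\nu_0$-density of $X_t$ given $(U,A_{t-1},H_{t-1})$ lies in $[c,1/c]$. If $M<\infty$, or if $M=\infty$ and $r_0(a)=a$, then Assumption 4 holds. If $M<\infty$, then Assumption 5 holds for every completed policy covered by Corollary 1.*

*Proof.* Call a state *late* if $x\in\mathcal X$. By (S1), each step of $\Pi$ from an early state moves forward in time, and late states lead only to late states. Thus $\Pi^{\sigma-1}$ takes every state to a late state. It is therefore enough to establish the pointwise bounds for one step from a late state, and to take $m=\sigma$. Let $\nu$ be the law of $(1,X)$ with $X\sim\nu_0$.

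(a) Keeping only the first term of $R_\sigma(h)$ in (3) gives $Kh\ge c\,\nu(h)$ at late states.

(b) Assumption 4(i) follows from the density bounds. If $M<\infty$, all $g_t$ are bounded away from zero. If $r_0(a)=a$, then
$$\frac1{g_t(0\mid h_t,U)}\le\sum_{a\ge0}\frac{(CV)^a}{a!}\le C.$$
In both cases, given $(U,A_\sigma,H_\sigma)$, the event $\{A_{\sigma+1}=0,X_{\sigma+1}\in G\}$ has probability at least $c\,\nu_0(G)$. By (S1), $\Pi h\ge c\,\nu(h)$ at late states. This proves Assumption 4(ii).

Now let $M<\infty$. A completed policy satisfies $\sum_t|S_t-A_t^d|\le2M\sigma=:N$. By the proof of Corollary 1, $\tau$ and $\tau^d$ have geometric tails, uniformly given $U$ and the history through time $\sigma$. At most $(2\tau+1)^N$ sequences contribute to $W$, each with bounded weight. Hence $E(W^2+\tau^2)<\infty$.

The event $\{\tau\ge t\}$ is determined by $(A_{t-1},H_{t-1})$. For $h\ge0$, the density bounds and the geometric tails therefore give
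$$E\Big\{\sum_{t=\sigma+1}^\tau\sum_ah(a,X_t)\,\Big|\,U,A_\sigma,H_\sigma\Big\}\le C\sum_a\int h(a,x)\,d\nu_0(x)\le C\mu(h).\tag{S7}$$
The same bound holds under the policy. For $t\le\sigma$, the lower bound on $g_t$ gives
$$E\sum_ah(a,X_t)\le C\mu(h).\tag{S8}$$
This also holds under the policy, because the law of $H_t^d$ has a bounded density with respect to that of $H_t$.

Inequality (S7) gives $Kh\le C\mu(h)$ at late states, and hence $\|K^\sigma h\|_\infty\le C\mu(h)$. Inequalities (S7) and (S8) together give $\mu(Kh)\le C\mu(h)$. By Lemma 1, $\lambda(h)$ is the expected sum of $h$ over the units added or removed under the policy. The versions of (S7) and (S8) under the policy therefore give $\lambda(h)\le C\mu(h)$. $\square$
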